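# Convex-Gradient Integral Action Is Necessary for Global End-to-End Stability and Tracking of Passive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which nonlinear controllers guarantee stability and output tracking for all equilibrium-independent passive (EIP) plants. Neural-PI controllers do so by passing the integrated error through the gradient of a strictly convex function. We prove that this structure is forced.

Consider a finite-dimensional, time-invariant, locally Lipschitz error-feedback controller without finite escape times. Suppose that, for every detectable strictly EIP plant with radially unbounded storage and a feasible setpoint, all solutions converge to stable equilibria with zero error. Suppose also that the equilibrium is unique whenever the plant's steady state is. Then the controller, started from rest, is the sum of a convex-gradient integrator and a passive system.

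This determines the best transient performance compatible with the guarantee. Take a stable, strictly passive linear nominal plant with invertible DC gain, a compact family of eventually constant disturbances that appear at once in the error or its derivative, and a quadratically bounded convex cost. The optimal infinite-horizon cost over all the controllers above is the value of an infinite-dimensional convex program. It is approached by a PI law combined with an energy-gated neural network, which has the guarantee for all weights. Neural-PI alone can remain bounded away from the optimum.

## 1 Introduction

Learned controllers for power grids and vehicle platoons must remain stable and remove steady-state error when the plant differs from the training model. One way to achieve this is to restrict the architecture so that every choice of weights is safe. Training then searches only within that architecture, and it is usually unknown what has been left out.

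Cui, Jiang, Zhang and Shi [1] take this approach for equilibrium-independent passive (EIP) plants [2]. Their Neural-PI controller is $u=p(e)+r(s)$, $\dot s=e$, where $e$ is the tracking error and $p,r$ are gradients of strictly convex neural networks (SCNNs). They prove that this structure is sufficient. A general recurrent controller could instead integrate a nonlinear function of the error, use a map that is not a gradient, or contain no visible integrator.

For linear controllers the answer is classical. Stability against all passive environments forces passivity [3], and a positive real matrix splits into a symmetric integrator and a positive real remainder [4]. Nonlinear results are partial. Stramigioli [5] shows that passive environments can extract arbitrarily much energy from a non-passive system. Khong and van der Schaft [6] prove converse passivity theorems for a class of linear time-varying systems under a uniform gain bound. Internal model principles [7, 8] produce an integrator under linearity or relative-degree assumptions, but no convex potential. Neural Youla parameterizations [9, 10] describe the stabilizing controllers of one known plant, and port-Hamiltonian architectures [11] give sufficient conditions.

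We therefore ask: *Which nonlinear controllers guarantee stability and tracking for every EIP plant, and what is the best performance they can reach?*

**Contributions.** We consider finite-dimensional controllers of arbitrary order and the global guarantee of Definition 3.

1) Every such controller, started from rest, equals the integral term of Neural-PI plus a passive system (Theorem 1). We assume no controllability, storage function, relative degree or convergence rate for the controller.

2) We classify the controllers of minimal order (Corollary 1) and derive a conservation law for the integrated error that holds at every order (Corollary 2).

3) For linear nominal plants and scenarios satisfying Assumption 1, optimizing over all these nonlinear controllers is equivalent to a convex program. An architecture that is safe by construction approaches its value (Theorem 2).

## 2 Background and Preliminaries

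We consider plants
$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$
with $u,y\in\mathbb R^m$ and $f,h$ locally Lipschitz. The setpoint is $\bar y$ and the error is $e=\bar y-y$. A *steady state* is an equilibrium pair $(x^*,u^*)$ with $h(x^*)=\bar y$.

**Definition 1 (Admissible plant).** A plant with a setpoint is admissible if the following hold.

(i) A steady state exists, and each constant input has at most one equilibrium state.

(ii) For some $\rho>0$, each equilibrium pair $(x^*,u^*)$, with output $y^*$, has a radially unbounded $C^1$ storage function $S$, positive definite about $x^*$, such that
$$\dot S\le-\rho|y-y^*|^2+(y-y^*)^\top(u-u^*).\tag{2}$$

(iii) Every bounded solution on $\mathbb R$ with constant input and $y\equiv\bar y$ is constant.

This is the strict EIP assumption of [1], with radial unboundedness and the detectability condition (iii) added.

A *controller* of order $k$ is a system
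$$\dot\xi=\varphi(\xi,e),\qquad u=\psi(\xi,e),\qquad \xi\in\mathbb R^k,\tag{3}$$
where $\varphi,\psi$ are locally Lipschitz and solutions exist for all $t\ge0$ under locally bounded measurable inputs. A *rest state with output $a$* satisfies $\varphi(\xi,0)=0$ and $\psi(\xi,0)=a$.

**Definition 2 (Potential).** A potential is a differentiable, strictly convex $G:\mathbb R^m\to\mathbb R$ whose gradient is onto.

The convex conjugate $D$ of a potential is a potential, and $\nabla D=(\nabla G)^{-1}$ [12, Section 26]. The Bregman distance
$$B_G(s,s^*)=G(s)-G(s^*)-\nabla G(s^*)^\top(s-s^*)$$
is positive definite about $s^*$ and radially unbounded in $s$. If $\dot s=e$ and $s(0)=\nabla D(a)$, then
$$\int_0^t e^\top\big(u-\nabla G(s)\big)=\inf_{c\in\mathbb R^m}\Big\{\int_0^t e^\top(u-c)+B_D(c,a)\Big\},\tag{4}$$
because both sides equal $\int_0^te^\top u-G(s(t))+G(s(0))$.

## 3 Problem Statement

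### 3.1 Stability and tracking requirement

**Definition 3 (End-to-end guarantee).** A controller has the guarantee if, for every admissible plant:

(i) every closed-loop solution converges to an equilibrium with $e=0$;

(ii) every closed-loop equilibrium is Lyapunov stable;

(iii) the closed-loop equilibrium is unique if the plant has only one steady state.

For a plant with one steady state, this is global asymptotic stability with zero error. The definition also covers the platoon model of [1], whose steady states form a continuum.

### 3.2 Transient performance optimization

The guarantee concerns all admissible plants, while performance is measured on a nominal plant
$$\dot x=Ax+Bu+d(t),\qquad y=Cx.\tag{5}$$
Let $P$ be its zero-state map from $u$ to $y$, and let $P_0=-CA^{-1}B$.

A *scenario* $\lambda$ specifies an initial plant state, a setpoint, a disturbance $d_\lambda$, and the output $a_\lambda$ at which the controller is initially at rest. Let $w_\lambda$ be the error produced by $u\equiv a_\lambda$. For any other input, $e=w_\lambda-P(u-a_\lambda)$.

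The next assumption is used only for Theorem 2.

**Assumption 1 (Nominal design problem).**

(i) $A$ is Hurwitz and $P_0$ is invertible. There are $Q\succ0$ and $\rho>0$ with $x^\top Q(Ax+Bu)\le-\rho|Cx|^2+(Cx)^\top u$ for all $x,u$.

(ii) The scenario data depend continuously on $\lambda$ in a compact metric space $\Lambda$. The function $d_\lambda(t)$ is jointly continuous, and is constant in $t$ after a common time $T_0$.

(iii) There is a continuous $\nu:\Lambda\to\{0,1\}$ such that $g_\lambda=\lim_{t\downarrow0}t^{-\nu(\lambda)}w_\lambda(t)$ exists and is nonzero.

(iv) The stage cost $J$ is convex, and $0\le J(e,u)\le c_J(|e|^2+|u|^2)$ for a constant $c_J$.

In (iii), $\nu=0$ describes setpoint steps and initial offsets, and $\nu=1$ describes load steps from equilibrium. Let $b_\lambda$ be the steady input required after $T_0$. Given a probability measure $\pi$ on $\Lambda$, we minimize
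$$\mathcal J=\int_\Lambda\int_0^\infty J(e_\lambda,u_\lambda-b_\lambda)\,dt\,d\pi(\lambda)\tag{6}$$
over all controllers with the guarantee.

## 4 Necessity of the Neural-PI Structure

### 4.1 Decomposition of an arbitrary controller

**Proposition 1 (Passivity from rest).** A controller with the guarantee has exactly one rest state $\xi_a$ for each output $a\in\mathbb R^m$, and $a\mapsto\xi_a$ is continuous. Every trajectory from $\xi_a$ satisfies $\int_0^te^\top(u-a)\ge0$.

If the inequality fails, we construct an admissible plant with $m+2$ states on which the closed loop has a nonconstant periodic solution. The main theorem ties the different rest states together.

**Theorem 1 (Structure).** Let the controller (3) have the guarantee. Then there are a potential $G$, with conjugate $D$, and a continuous map $\Sigma:\mathbb R^k\to\mathbb R^m$ with $\Sigma(\xi_a)=\nabla D(a)$, such that the following holds. Along every trajectory that starts at a rest state, $s=\Sigma(\xi)$ satisfies
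$$\dot s=e,\qquad u=\underbrace{\nabla G(s)}_{\text{integral control}}+\underbrace{v}_{\text{passive part}},\qquad \int_0^te^\top v\ge0\quad\text{for all }t\ge0.\tag{7}$$

The full proof is in Appendix A.3, and its outline is as follows. A fixed-point argument connects any two rest states with finite work. A cycle with $\oint e\ne0$ would supply unlimited energy relative to a distant rest state, so $\int e$ is path independent. The resulting function of the rest state is cyclically monotone, and hence a convex gradient. Transitions made in many small steps then give the inequality in (7). Approximate cycles and quasi-static paths are ideas borrowed from thermodynamics [13].

### 4.2 Controllers of minimal order

**Corollary 1.** A controller with the guarantee has order $k\ge m$. A controller of order $m$ has the guarantee if and only if a homeomorphic change of state brings it to the form
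$$\dot s=e,\qquad u=\nabla G(s)+p(s,e),\qquad p(s,0)=0,\quad e^\top p(s,e)\ge0,\tag{8}$$
with $G$ a potential. In particular, a controller $u=p(e)+r(s)$, $\dot s=e$, with $p(0)=0$, has the guarantee exactly when $r$ is the gradient of a potential and $e^\top p(e)\ge0$ for all $e$.

The proof is in Appendix A.4. In [1], gradients of SCNNs are a way to construct monotone maps. Corollary 1 shows that the gradient property itself is necessary for the integral term, while the proportional term need not be monotone. Neural-PI satisfies Definition 3 once a positive definite quadratic is added to its integral SCNN, which makes the gradient onto.

### 4.3 Steady-state behavior and communication constraints

Continuity of $\Sigma$ gives the following at once.

**Corollary 2 (Conservation of integrated error).** If a controller with the guarantee starts at $\xi_a$ and converges to $\xi_b$, then
$$\int_0^\infty e\,dt=\nabla D(b)-\nabla D(a),$$
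whatever the plant and the disturbances.

**Overshoot.** When $a=b$, every error component that is not identically zero changes sign. This familiar limitation of linear integral control therefore holds for all controllers with the guarantee.

**Allocation.** In the platoon of [1], the relative positions $\zeta$ and a projection $\Gamma$ give the conserved quantity $\zeta+\Gamma s$. At steady state, $u-\mathcal L\zeta$ is a fixed vector, where $\mathcal L=\mathcal L\Gamma\succeq0$ is the coupling Laplacian. Thus the scenario fixes $\nabla G(s)+\mathcal Ls$, which determines $s$ by strict monotonicity. The final allocation of control effort depends on the controller only through $G$.

**Communication.** Suppose also that the controller converges to rest when its input is switched off, and that $u_i$ does not depend on $e_j$. Then $\partial_iG$ does not depend on $s_j$. The mixed differences of $G$ in $(s_i,s_j)$ vanish, so $\partial_jG$ does not depend on $s_i$ either. A one-way link cannot carry integral action.

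**Remark 1 (The obstruction is nonlinear).** The scalar controller $\dot\xi=\tanh e$, $u=\xi+e$ linearizes to a passive PI law at every rest state. It fails the guarantee, since an input with $\int e=0$ can move it between distinct rest states.

**Remark 2 (Range of plants).** The proof uses three families of test plants. Replacing their input by $u+\rho_0e$, with $\rho_0>0$, keeps them admissible and raises $\rho$ by $\rho_0$. If the guarantee is required only for plants with $\rho>\rho_0$, Theorem 1 therefore still holds, with $\int_0^t e^\top v\ge-\rho_0\int_0^t|e|^2$.

An unbounded range of steady inputs is needed. The controller $\dot\xi=e+e^2/(1+\xi^2)$, $u=\xi+2e$ violates Corollary 2. It is nevertheless passive about every $u^*\in[-1,1]$, with storage $(\xi-u^*)^2/2$.

## 5 Optimal Design with End-to-End Guarantees

### 5.1 A PI controller with a gated network

Theorem 1 leaves two things to design, the potential and the passive part. We implement the passive part with an energy tank, a device from haptics and teleoperation [14, 15]:
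$$\begin{aligned}
u&=\nabla G(s)+v, & v&=e+\alpha(E)N(z),\\
\dot s&=e, & \dot E&=e^\top v-\kappa E,\qquad \dot z=Fz+F_ee+F_uu.
\end{aligned}\tag{9}$$
Here $G$ is a potential with Lipschitz gradient, $F$ is Hurwitz, and $N$ is any bounded Lipschitz map. The gate is $\alpha(E)=\min\{1,\max\{E,0\}/E_0\}$, and $\kappa,E_0>0$. The network can spend only energy that the controller has stored.

**Proposition 2.** Every controller (9) has the guarantee.

The proof, in Appendix A.4, adds $|E|$ to the Lyapunov function of [1].

### 5.2 The optimal transient cost

Consider the following program. Its variables are a jointly continuous family $u_\lambda(t)$ and a differentiable convex function $D:\mathbb R^m\to\mathbb R$.
$$\begin{aligned}
\inf_{u,D}\ \ &\mathcal J,\qquad\text{where } e_\lambda=w_\lambda-P(u_\lambda-a_\lambda), &&\text{(10a)}\\
\text{s.t. }\ &u_\lambda=u_{\lambda'}\text{ on }[0,t]\ \text{ if } t>0,\ a_\lambda=a_{\lambda'}\text{ and } w_\lambda=w_{\lambda'}\text{ on }[0,t], &&\text{(10b)}\\
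&u_\lambda(t)\to b_\lambda,\quad \int_0^te_\lambda\to\nabla D(b_\lambda)-\nabla D(a_\lambda)\quad\text{uniformly in }\lambda, &&\text{(10c)}\\
&\int_0^te_\lambda^\top(u_\lambda-c)+B_D(c,a_\lambda)\ge0\quad\text{for all }\lambda,\ t\ge0,\ c\in\mathbb R^m. &&\text{(10d)}
\end{aligned}$$
Constraint (10b) is causality, (10c) is Corollary 2, and (10d) is (7) rewritten using (4).

**Theorem 2 (Convexity and completeness).** Under Assumption 1, program (10) is convex, and the following are equal:

1. the infimum of (6) over all controllers with the guarantee;
2. the infimum of (6) over controllers (9) with $N$ a ReLU network;
3. the value of (10).

The proof is in Appendix A.5. The program is convex because the conjugate potential enters linearly and plant passivity makes (10d) concave in $u$. To realize a feasible point, we first give it an energy margin. We then recover $w_\lambda$ from a plant model, as in the Youla parameterization, and encode its past with exponential filters, following Boyd and Chua [16]. The gate stays open whenever the network acts in a nominal scenario.

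## 6 Example

We show that the additional term in (9) can strictly improve on Neural-PI.

**Setup.** Take $\dot e=-e-(u-b)$ with stage cost $e^2+(u-b)^2$. There are two equally likely scenarios, both with $a=0$. The first is a load step, with $e(0)=0$ and $b=1$. The second is an offset, with $e(0)=1$ and $b=0$. With $k_0=\sqrt2-1$, completing the square shows that any finite cost in the second scenario equals
$$k_0+\int_0^\infty(u-k_0e)^2.\tag{11}$$

**The optimum is $k_0/2$.** This is a lower bound by (11). To approach it, let $G(s)=\gamma s^2/2$.

In the second scenario, use $u=k_0e+\gamma s$. The cost is $k_0+\gamma/(2\sqrt2)$.

In the first, choose $e=\gamma^{-1}\varepsilon^2t\exp(-\varepsilon t)$ and $u=1-e-\dot e$. Then $s$ increases to $1/\gamma$. For small $\varepsilon$ we have $u\ge\frac12$, so $\int_0^teu\ge s/2\ge G(s)$. The pair of responses is feasible in (10), and its cost tends to $k_0/2$ as $\varepsilon\to0$ and then $\gamma\to0$.

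**Neural-PI has a positive gap.** Suppose that controllers $u=p(e)+r(s)$, with $p,r$ nondecreasing, had costs tending to $k_0/2$.

In the first scenario, $u-1\to0$ in $L^2$. So eventually there is a time at which $u\ge\frac34$, $e\le\frac15$ and $s-s(0)\le\frac15$.

In the second, (11) gives $e\to\exp(-\sqrt2t)$ uniformly on $[0,1]$. Thus $e$ and $s-s(0)$ eventually exceed $\frac15$ on $[\frac12,1]$. Monotonicity gives $u\ge\frac34$ there, while $k_0e\le\frac12$. The integral in (11) therefore cannot tend to zero, a contradiction.

## 7 Conclusions

Global stability and tracking for all admissible EIP plants force the convex-gradient integrator of Neural-PI. The remaining freedom is a passive system, and under Assumption 1 the optimal use of both parts is a convex problem.

The structure theorem concerns trajectories from rest. It does not cover resets, delays, or adaptive gains that keep a permanent record of the past. Theorem 2 needs a linear nominal plant, allows general potentials rather than only SCNNs, and gives no bound on network size. Measurement noise is not treated.

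## A Proof

### A.1 Two linear test plants

**Lemma 1.** Let a locally Lipschitz system depend continuously on a parameter $b$ in a compact metric space, and have a globally asymptotically stable equilibrium for each $b$. Then the equilibrium is continuous in $b$. Convergence to it is uniform over $b$ and over compact sets of initial states.

*Proof.* Fix $b_0$, $\varepsilon>0$ and a compact set $Z$, and center all balls at the equilibrium for $b_0$. Choose a closed ball $\mathbb B$ from which solutions for $b_0$ stay in the $\varepsilon/2$-ball. Choose $\tau>0$ such that the time-$\tau$ map for $b_0$ sends $\mathbb B\cup Z$ into the interior of $\mathbb B$.

For $b$ near $b_0$, this map still sends $\mathbb B\cup Z$ into $\mathbb B$, and solutions from $\mathbb B$ stay in the $\varepsilon$-ball on $[0,\tau]$. By iteration, solutions from $Z$ stay in the $\varepsilon$-ball for $t\ge\tau$, and so does their limit. A finite cover of the parameter space completes the proof. ∎

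In A.1–A.3, fix a controller with the guarantee. We use the plants
$$\mathcal P_b:\ \dot x=-x+u-b,\qquad\qquad \mathcal P_{\rm spr}:\ \dot q=x,\quad \dot x=-x-q+u,$$
each with $y=\bar y+x$. Both are admissible, with half the squared distance to the equilibrium as storage.

**The plant $\mathcal P_b$.** Its only steady state is $(0,b)$. The closed-loop equilibria are exactly the points $(0,\xi)$ with $\xi$ a rest state of output $b$. By Definition 3 there is exactly one, $(0,\xi_b)$, and it is globally asymptotically stable. By Lemma 1, $\xi_b$ is continuous in $b$. If $x(0)=0$, then
$$\int_0^te^\top(u-b)=-\tfrac12|x(t)|^2-\int_0^t|x|^2.\tag{12}$$

**The plant $\mathcal P_{\rm spr}$.** The closed-loop solution from $(q,x,\xi)=(c,0,\xi)$ converges to an equilibrium $(\beta,0,\xi_\beta)$. This defines a map $\beta(\xi,c)$. The map is continuous, because nearby solutions enter any given neighborhood of this equilibrium and Lyapunov stability keeps them close to it. Moreover,
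$$\beta(\xi_b,b)=b,\qquad \int_0^\infty e=c-\beta(\xi,c),\qquad \int_0^te^\top u\le\tfrac12|c|^2.\tag{13}$$

### A.2 Proof of Proposition 1

Only the inequality remains to be proved. For signals on $[0,T]$, write
$$\operatorname{Cov}(e,u)=\int_0^Te^\top u-\frac1T\Big(\int_0^Te\Big)^\top\Big(\int_0^Tu\Big).$$
Adding a constant to either signal leaves this unchanged. Suppose that some input on $[0,t_0]$ gives $\int_0^{t_0}e^\top(u-a)<-\delta<0$ from $\xi_a$. The same inequality then holds from every state $\xi$ in a closed ball $\mathbb B$ about $\xi_a$.

**Step 1: a periodic controller trajectory.** Starting from $\xi\in\mathbb B$, apply this input. Then connect $\mathcal P_a$, with initial state $x=0$, for a time $\tau$. Put $T=t_0+\tau$, and let $X=\int x$ over the second phase. Then
$$\int_0^Te=R_1-X,\qquad\int_0^T(u-a)=R_2+X,$$
where $R_1,R_2$ are bounded uniformly in $\xi$ and $\tau$. Also $X/T\to0$ uniformly as $\tau\to\infty$. By (12) and the Cauchy–Schwarz inequality,
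$$\operatorname{Cov}(e,u)\le-\delta-\int|x|^2+\frac{|X|^2}{T}+o(1)\le-\delta+o(1).$$
Fix $\tau$ so large that, for all $\xi\in\mathbb B$, the covariance is below $-\delta/2$ and the final controller state is in the interior of $\mathbb B$.

The resulting inputs $e_\xi$ are uniformly bounded and depend continuously on $\xi$ in $L^1$. Extend them $T$-periodically and convolve with a smooth mollifier. As the mollifier shrinks, the $L^1$ error tends to zero uniformly in $\xi$. For a fine enough mollifier, the covariance therefore stays negative, and the map from $\xi$ to the final state is a continuous self-map of $\mathbb B$.

By Brouwer's theorem this map has a fixed point. We obtain a $T$-periodic controller trajectory with $e$ smooth, $u$ Lipschitz and $\operatorname{Cov}(e,u)<0$.

**Step 2: a plant that sustains it.** Let $\eta=-e$. Choose $\rho>0$ so that $\mu=\operatorname{Cov}(\eta,u-\rho\eta)>0$, and let $d$ be the mean of $\rho\eta-u$. Then
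$$x_1^\circ(t)=\int_0^t(-\rho\eta+u+d)$$
is periodic, and $\oint\eta^\top\dot x_1^\circ=\mu$. Integration by parts shows that
$$\dot\Theta=-\mu/T-(\dot\eta-\dot x_1^\circ)^\top x_1^\circ$$
has a periodic solution $\Theta$.

Let $x_1\in\mathbb R^m$ and $x_2=r\exp(2\pi i\vartheta/T)\in\mathbb C\cong\mathbb R^2$. Define
$$H(x_1,x_2)=\tfrac12|x_1|^2+\tfrac L2r^2+\chi(r)\Big[\big(\eta(\vartheta)-x_1^\circ(\vartheta)\big)^\top R\,\Phi(x_1/R)+\Theta(\vartheta)\Big].$$
Here $\chi$ is smooth, supported in $[\frac12,2]$, and equal to $1$ near $1$. The map $\Phi$ is smooth, compactly supported, and the identity on the unit ball.

Choose $R>\max|x_1^\circ|$ so large that $\nabla_{11}^2H\succeq\frac12I$. This is possible because the last term contributes $O(1/R)$ to that block. The last term has a globally Lipschitz gradient and does not depend on $L$. By a Schur complement, the almost-everywhere Hessian of $H$ is uniformly positive definite for large $L$. Thus $H$ is strongly convex.

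Along the curve $x_1=x_1^\circ(t)$, $x_2=\exp(2\pi it/T)$, we have $\partial_\vartheta H=-\mu/T$, and hence
$$\nabla_1H=\eta(t),\qquad \nabla_2H=\Big(L-\frac{i\mu}{2\pi}\Big)x_2.$$
Set $\ell=-\dfrac{2\pi i/T}{L-i\mu/(2\pi)}$, which has positive real part. The curve then solves
$$\dot x_1=-\rho\nabla_1H+u+d,\qquad\dot x_2=-\ell\,\nabla_2H,\qquad y=\bar y+\nabla_1H.\tag{14}$$

**Step 3: admissibility.** Plant (14) belongs to the class studied in [17]. Since $\nabla H$ is bijective, each constant input has one equilibrium, and $u=-d$ gives a steady state. The storage $S=B_H(x,x^*)$ satisfies
$$\dot S=-\rho|y-y^*|^2-(\operatorname{Re}\ell)|\nabla_2H|^2+(y-y^*)^\top(u-u^*).$$

On a bounded solution on $\mathbb R$ with $y\equiv\bar y$ and constant $u$, the derivative $\dot x_1=u+d$ is constant and hence zero. Strong convexity then gives $\dot H\le-c\,(H-\min H)$ for some $c>0$. Boundedness in backward time forces $H\equiv\min H$, so the solution is constant.

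Thus (14) is admissible. Its closed loop has a periodic solution with nonconstant error, contradicting the guarantee. ∎

### A.3 Proof of Theorem 1

Say that there is a *transition $a\to b$ with data $(\Delta,W)\in\mathbb R^m\times\mathbb R$* if some sequence of finite trajectories from $\xi_a$ has
$$\text{final states}\to\xi_b,\qquad\int e\to\Delta,\qquad\limsup\int e^\top u\le W.$$
Transitions compose, and their data add. To see this, precede the $n$th input of the second transition by a sufficiently late input of the first, and use continuous dependence.

The same argument and Proposition 1 give the following. If $c\to a$ has data $(\Delta,W)$, then every trajectory from $\xi_a$ satisfies
$$W+\int_0^te^\top u\ \ge\ c^\top\Big(\Delta+\int_0^te\Big),\qquad t\ge0.\tag{15}$$

**Step 1: transitions exist.** Fix $a$ and $R>0$. For $|b|\le R+1$, let $\xi^\tau(b)$ be the controller state after time $\tau$ in closed loop with $\mathcal P_b$, starting from $(0,\xi_a)$. By Lemma 1 and (13), we can fix $\tau$ such that
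$$|\beta(\xi^\tau(b),b)-b|\le1\qquad\text{for all }|b|\le R+1.$$
For $|b_0|\le R$, the continuous map $b\mapsto b_0+b-\beta(\xi^\tau(b),b)$ sends this ball into itself. It has a fixed point $b$.

Running $\mathcal P_b$ for time $\tau$, and then $\mathcal P_{\rm spr}$ from $(b,0)$, gives a transition $a\to b_0$ by (13). Its $\Delta$ is bounded uniformly over $|b_0|\le R$.

**Step 2: path independence.** Let $a\to a$ have data $(\Delta,W)$. For any $c$, take a transition $c\to a$ with data $(\Delta_0,W_0)$ and append $n$ copies of the loop. By (15) with $t=0$,
$$W_0+nW\ge c^\top(\Delta_0+n\Delta).$$
Letting $n\to\infty$ gives $W\ge c^\top\Delta$. Since $c$ is arbitrary, $\Delta=0$.

Consequently there is a function $\sigma$, with $\sigma(0)=0$, such that every transition $a\to b$ has $\Delta=\sigma(b)-\sigma(a)$. By Step 1, $\sigma$ is locally bounded.

**Step 3: the integrator.** Put $\gamma(c)=\beta(\xi_0,c)$, where $\xi_0$ is the rest state with output zero. By (13),
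$$\gamma(c)+\sigma(\gamma(c))=c.$$
So the continuous map $\gamma$ is injective. It is proper because $\sigma$ is locally bounded. Its image is closed by properness and open by invariance of domain, so $\gamma$ is a homeomorphism of $\mathbb R^m$. Hence $\sigma=\gamma^{-1}-\mathrm{id}$ is continuous.

Define the continuous map
$$\Sigma(\xi)=\beta(\xi,0)+\sigma(\beta(\xi,0)).$$
Take any trajectory from $\xi_a$, and at time $t$ connect $\mathcal P_{\rm spr}$ from $(0,0)$. Applying Step 2 to the resulting transition gives
$$\Sigma(\xi(t))=\sigma(a)+\int_0^te.\tag{16}$$
In particular, $\Sigma(\xi_a)=\sigma(a)$.

**Step 4: the convex function.** The closed loop with $\mathcal P_b$ from $(0,\xi_a)$ converges to $(0,\xi_b)$. By (12) and (16), it gives a transition with $W=b^\top(\sigma(b)-\sigma(a))$. Composing such transitions along $a_0,\dots,a_n$ gives
$$W=a_n^\top\sigma(a_n)-a_0^\top\sigma(a_0)-\sum_{i=1}^n\sigma(a_{i-1})^\top(a_i-a_{i-1}).\tag{17}$$
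If $a_n=a_0$, then $W\ge0$ by (15), so the sum is nonpositive. This says that $\sigma$ is cyclically monotone.

A cyclically monotone map is contained in the subdifferential of a closed proper convex function [12, Theorem 24.8]. Call this function $D$. It is finite everywhere, and
$$\sigma(a)^\top(b-a)\le D(b)-D(a)\le\sigma(b)^\top(b-a).$$
Continuity of $\sigma$ now gives $\nabla D=\sigma$.

**Step 5: the passive part.** Let $a_0,\dots,a_n$ divide the segment from $c$ to $a$ equally. The sum in (17) tends to $D(a)-D(c)$. Substituting into (15) shows that every trajectory from $\xi_a$ satisfies
$$\int_0^te^\top(u-c)+B_D(c,a)\ge0\qquad\text{for all }c.\tag{18}$$
Let $G$ be the conjugate of $D$. Taking the infimum over $c$ yields
$$G\Big(\sigma(a)+\int_0^te\Big)-G(\sigma(a))\le\int_0^te^\top u.\tag{19}$$

Apply (19) to the constant input $\Delta$ on $[0,1]$. It shows that $G$ is finite everywhere. Thus $G$ has a subgradient at every point, which means that $\sigma$ is onto.

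As $\Delta\to0$, the right side of (19) is $a^\top\Delta+o(|\Delta|)$. Since $a\in\partial G(\sigma(a))$, the function $G$ is differentiable at $\sigma(a)$ with gradient $a$. Therefore $\nabla G=\sigma^{-1}$ is bijective, and $G$ is a potential. Equations (16) and (19) now give (7). ∎

### A.4 Proofs of Proposition 2 and Corollary 1

**Proposition 2.** Controller (9) is locally Lipschitz and has no finite escape times. For any steady state $(x^*,u^*)$, put $s^*=\nabla D(u^*)$ and
$$V=S(x)+B_G(s,s^*)+|E|.$$
By (2), the first two terms have total derivative at most $-\rho|e|^2-e^\top v$. When $E>0$, the tank cancels the term $-e^\top v$. When $E\le0$, we have $v=e$. In both cases,
$$\dot V\le-\rho|e|^2-\kappa|E|\quad\text{almost everywhere}.$$
So $(x,s,E)$ is bounded, and it stays near $(x^*,s^*,0)$ if it starts there or nearby. Since $N$ is bounded and $F$ is Hurwitz, the corresponding statements follow for $u$ and $z$. Every closed-loop equilibrium has $e=0$ and $E=0$, so it arises from a steady state in this way and is Lyapunov stable.

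On the limit set of a solution, $V$ is constant, so $e=0$ and $E=0$. Along any solution in this set, $s$ and $u$ are constant. Then $x$ is constant by Definition 1(iii), and $z$ is constant because $F$ is Hurwitz. The limit set thus contains a stable equilibrium, and the solution converges to it. Finally, a steady state determines $s$, $E$ and $z$ uniquely. ∎

**Corollary 1.** The map $a\mapsto\xi_a$ is continuous and injective, so $k\ge m$. If $k=m$, its image is open by invariance of domain. The image is also closed, being the zero set of $\varphi(\cdot,0)$. Hence every state is a rest state, and $\Sigma$ is a homeomorphism.

Applying (7) to a constant input as $t\downarrow0$ gives (8). If the original state already obeys $\dot s=e$, then (16) shows that $\Sigma$ is a translation. Conversely, the preceding proof applies to (8) with $V=S+B_G$. ∎

### A.5 Proof of Theorem 2

**Convexity.** Put $\tilde u=u_\lambda-a_\lambda$. The left side of (10d) is $-\int_0^t(P\tilde u)^\top\tilde u$ plus an affine function of $(u,D)$. The quadratic form $\int_0^t(P\tilde u)^\top\tilde u$ is nonnegative by Assumption 1(i), so (10d) is a convex constraint. The other constraints are preserved by convex combinations, and $\mathcal J$ is convex.

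**Every controller with the guarantee gives a feasible point.** Let $S=\frac12(x-x^*)^\top Q(x-x^*)$, centered at the final steady state. Then $\dot S\le-e^\top(u-b_\lambda)+c_1\sqrt S$ for a constant $c_1$. By (18) with $c=b_\lambda$, the plant state is bounded on bounded intervals. Closed-loop solutions therefore exist for all time, and they are continuous in $\lambda$.

Uniqueness of solutions gives (10b). Lemma 1, applied after $T_0$, and continuity of $\Sigma$ give (10c). Inequality (18) is (10d).

By Proposition 2, it remains to show that controllers (9) can come arbitrarily close to the cost of any feasible point, or do better. We need one estimate.

**Lemma 2.** Let $G$ be a potential with $L$-Lipschitz gradient. Suppose that $u=\nabla G(s)+e$ for $t\ge T\ge T_0$, and put $s^*=\nabla D(b_\lambda)$. Then
$$\int_T^\infty\big(|e|^2+|u-b_\lambda|^2\big)\le c_L\big(|x(T)-x^*|^2+|s(T)-s^*|^2\big),$$
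where $c_L$ depends only on $L$ and the nominal plant.

*Proof.* We have $\frac d{dt}(S+B_G)\le-|e|^2$ and $B_G\le\frac L2|s-s^*|^2$. This bounds $e$ in $L^2$. Put $r=\nabla G(s)-b_\lambda$ and $x'=x-x^*+A^{-1}Br$. Then $|\dot r|\le L|e|$, and
$$\dot x'=Ax'+Be+A^{-1}B\dot r,\qquad P_0r=-e-Cx'.$$
Since $A$ is Hurwitz and $P_0$ is invertible, these equations bound $x'$ and then $r$ in $L^2$. ∎

Fix a feasible point of finite cost. We often omit $\lambda$, and all estimates below are uniform in it.

**Step 1: a strictly feasible point.** Assumption 1(i) implies $C=B^\top Q$, so $M=CB\succeq0$. For a continuous family $u$, put $v_0=u(0)-a$. As $t\downarrow0$,
$$e=t^\nu\big(g-\nu Mv_0+o(1)\big).$$
Constraint (10d) with $c=a$ therefore implies
$$\Pi(v_0):=v_0^\top(g-\nu Mv_0)\ge0.$$
The function $\Pi$ is concave.

Define a second family, with $D(c)=\frac12|c|^2$, by
$$u=s+e+\max\{\varepsilon-t,0\}\,g,\qquad \dot s=e,\quad s(0)=a.$$
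For small fixed $\varepsilon>0$, we have $g^\top e>0$ on $(0,\varepsilon]$. Its energy $\int_0^te^\top(u-s)$ is then positive for $t>0$ and nondecreasing. Also $v_0=(1-\nu+\varepsilon)g$, so $\Pi(v_0)>0$. This family satisfies (10b), because any initial segment of $w$ determines $g$. It is eventually a stable linear PI loop, so it satisfies (10c) and has finite cost.

Mix the given point with this one, using weights $1-\theta$ and $\theta$. For small $\theta>0$, the cost increases by arbitrarily little. From now on, $(u,D)$ denotes the mixture.

The function $D$ is now strongly convex, so its conjugate $G$ is a potential with $1/\theta$-Lipschitz gradient. Let $s=\nabla D(a)+\int_0^t e$. Concavity and (4) give
$$\Pi(v_0)>0,\qquad\int_0^te^\top\big(u-\nabla G(s)\big)>0\quad\text{for }t>0.\tag{20}$$
By (10c), $(x,s)$ converges uniformly to $(x^*,s^*)$. Fix $T>T_0$ so large that the bound in Lemma 2, with $L=1/\theta$, is as small as desired.

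**Step 2: compact support in time.** Along the mixed family, define $n_\lambda(t)=u-\nabla G(s)-e$. Let $\chi_\delta$ be continuous with values in $[0,1]$, zero outside $[\delta,T-\delta]$, and one on $[2\delta,T-2\delta]$. Consider the loop
$$u=\nabla G(s)+v,\qquad v=e+\chi_\delta(t)n_\lambda(t),\qquad \dot s=e,\quad s(0)=\nabla D(a).\tag{21}$$
As $\delta\to0$, its states converge uniformly on $[0,T]$ to those of the mixed family. Its inputs stay bounded and converge in $L^1[0,T]$.

We check that its energy $\int_0^te^\top v$ is positive. As $t\downarrow0$, uniformly in $\delta$,
$$e+n=v_0+o(1),\qquad e=t^\nu\big(g-\nu\bar\chi Mv_0+o(1)\big),$$
where $\bar\chi=t^{-1}\int_0^t\chi_\delta\in[0,1]$. Since $M\succeq0$,
$$e^\top(e+n)\ge t^\nu\big(\Pi(v_0)+o(1)\big).$$
Hence
$$e^\top v=(1-\chi_\delta)|e|^2+\chi_\delta\,e^\top(e+n)>0$$
on an interval $(0,t_1]$ that does not depend on $\delta$ or $\lambda$. On $[t_1,T]$, the energy is positive for small $\delta$, by (20) and compactness.

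Fix such a $\delta$, small enough that the cost on $[0,T]$ and the state at $T$ also change arbitrarily little. The energy then has a positive minimum $3E_0$ on $\Lambda\times[\delta,T]$.

**Step 3: the network.** Let $z$ consist of a plant model and $K$ filters:
$$\dot{\hat x}=A\hat x+Bu,\qquad \omega=e+C\hat x,\qquad\dot z_j=-j(z_j-\omega),\quad j=1,\dots,K.$$
This system has a Hurwitz state matrix. Starting from rest in scenario $\lambda$, we have $\omega=P_0a_\lambda+w_\lambda$, whatever control is applied. Extend $\omega$ by $P_0a_\lambda$ to negative times. Then
$$z_j(\lambda,t)=j\int_0^\infty\exp(-j\tau)\,\omega(t-\tau)\,d\tau.$$
These functions extend continuously to the compact space $\Lambda\times[0,\infty]$, with value $P_0b_\lambda$ at $t=\infty$.

The sequence $(z_j)_{j\ge1}$ determines the past of $\omega$, by uniqueness of moments on a bounded interval. For $t\in\{0,\infty\}$, this past is constant almost everywhere. For $0<t<\infty$, Assumption 1(iii) shows that it is nonconstant and determines $a_\lambda$, $t$ and $w_\lambda|_{[0,t]}$. By (10b), the continuous function $\chi_\delta n$ is therefore constant on the common level sets of the $z_j$.

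By the Stone–Weierstrass theorem, $\chi_\delta n$ is a uniform limit of polynomials in finitely many $z_j$. So for any $\eta>0$ there are $K$ and a bounded ReLU network that approximates it within $\eta$ in each component. Soft-threshold the outputs at level $\eta$. The resulting ReLU network $N$ has componentwise error at most $2\eta$, and it vanishes wherever $\chi_\delta n$ does.

Replace $\chi_\delta n$ by $N(z)$ in (21). The filters $z_j$ do not depend on the control, so this is a uniformly small change of an external input, supported in $[\delta,T]$. For small $\eta$, the energy is at least $2E_0$ on $[\delta,T]$. The cost on $[0,T]$ and the state at $T$ again change arbitrarily little.

**Step 4: the gate.** Along these trajectories, choose $\kappa>0$ so small that
$$E(t)=\int_0^t\exp\big(-\kappa(t-\tau)\big)\,e(\tau)^\top v(\tau)\,d\tau\ \ge\ E_0\qquad\text{on }[\delta,T].$$
Then $\alpha(E)=1$ whenever $N(z)\ne0$. The trajectories therefore solve (9) from rest for all $t\ge0$.

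Their cost on $[0,T]$ is arbitrarily close to that of the mixed family. After $T$ the network output is zero, so Lemma 2 and Assumption 1(iv) make the remaining cost arbitrarily small. The infimum over (9) is thus at most the value of (10), and the three quantities are equal. ∎
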